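\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Euclidean Distance Bounds for LMI Analytic Centers\\
using a Single Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic center of a set described by linear matrix inequalities
(LMIs) is its element of largest determinant. Numerical solvers certify
an approximate center by its gap in log-determinant, whereas applications
often need the error in its entries. Roig-Solvas and Sznaier bounded the
Frobenius norm of this error in terms of the gap, by solving a nonconvex
eigenvalue problem with the help of both real branches of the Lambert
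function. In this work we give a short, self-contained proof of their
theorem, with the same hypotheses and constants. Along a segment of
positive definite matrices, the determinant remains log-concave after
division by an affine upper bound on the spectral norm, and one tangent
line to the resulting concave function gives the theorem. The argument
also recovers the sharper Lambert form of the bound and gives a bound
relative to the norm of the optimizer. Finally, an example shows that the
Lambert form is the best possible bound that is independent of the
dimension.
\end{abstract}

\section{Introduction}

Many questions in control, statistics and geometry ask for the matrix of
largest determinant that satisfies a family of linear matrix inequalities
(LMIs); see \cite{VBW} for a survey. This matrix, the analytic center,
solves the \textit{maxdet} problem
\begin{equation}\label{eq:maxdet}
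  \max_X\; |X| \quad \text{s.t.}\quad X\in\mathcal D,\; X\succeq 0,
\end{equation}
where $|X|$ is the determinant and $\mathcal D$ is a convex set of real
symmetric $N\times N$ matrices, at least one of which is positive
definite. In place of the optimizer $X_*$, an interior point method
returns a feasible matrix $X_f$ and a finite number $\epsilon$ such that
\begin{equation}\label{eq:gap}
  0\le \log|X_*|-\log|X_f| \le \epsilon .
\end{equation}

When $X$ describes an ellipsoid, \eqref{eq:gap} is a statement about
volume. To decide whether the ellipsoid contains a given point or avoids
a given region, one needs its shape, and hence the entries of $X$.
Roig-Solvas and Sznaier \cite[Theorem 4.3]{RS} showed that the gap
controls these as well:
\begin{equation}\label{eq:main}
  \|X_*-X_f\|_F^2 \le \|X_f\|_2^2
  \left(\frac{\sqrt[3]{1-e^{-\epsilon}}}{1-\sqrt[3]{1-e^{-\epsilon}}}\right)^2 .
\end{equation}
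Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ the spectral
norm. Their proof relaxes the question to a nonconvex program in the
eigenvalues of $X_*^{-1/2}(X_f-X_*)X_*^{-1/2}$. It determines the signs of
the maximizer by comparing the two real branches of the Lambert function,
classifies the KKT points, optimizes over the number of nonzero
eigenvalues, and then estimates the principal branch.

In this work we prove \eqref{eq:main} without an auxiliary program or a
special function. We compare $\log|X|$, on the segment from $X_f$ to
$X_*$, with the logarithm of the scalar $\|X_f\|_2+t\|X_*-X_f\|_F$, which
already contains the two norms in \eqref{eq:main}. In Section 2 we show
that the difference of these logarithms is concave, and in Section 3 we
read off \eqref{eq:main} from its tangent at $X_*$.
Lemma~\ref{lem:concave} and Theorem~\ref{thm:main} make up the whole
proof. In Section 4 we record some refinements, in Section 5 we test them
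on an explicit example, and in Section 6 we conclude.

\section{Bound Derivation}

Lower bounds on the curvature of $-\log|X|$ are classical. The closest
argument to ours is that of Rothman, Bickel, Levina and Zhu
\cite[proof of Theorem 1]{RBLZ}, who bound the Hessian on a segment from
$A$ to $A+\Delta$ from below by the constant
$(\|A\|_2+\|\Delta\|_2)^{-2}$. We borrow their use of the triangle
inequality. A constant bound loses too much to give \eqref{eq:main} for
large $\epsilon$, so we let it vary along the segment, where it becomes
the curvature of a scalar logarithm.

Comparison with a scalar logarithm also underlies the theory of
self-concordance of Nesterov and Nemirovskii \cite{NN}, and the lemma
below can be deduced from that theory (see \cite[Section 9.6]{BV}). That
route needs a third derivative estimate, the integration of a
differential inequality, and a conversion from the local norm to the
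Frobenius norm. The direct proof avoids all three.

\begin{lemma}\label{lem:concave}
Let $A$ and $A+\Delta$ be symmetric positive definite, and put
\[
  X(t)=A+t\Delta,\qquad m(t)=\|A\|_2+t\|\Delta\|_F .
\]
Then $h(t)=\log|X(t)|-\log m(t)$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
Fix $t\in[0,1]$. The matrix $X=X(t)$ is positive definite, and its
eigenvalues $\mu_i$ are at most $\|A\|_2+t\|\Delta\|_2\le m(t)$. Let
$\Delta_{ij}$ be the entries of $\Delta$ in an orthonormal eigenbasis of
$X$. The rules $(\log|X|)'=\Tr(X^{-1}\Delta)$ and
$(X^{-1})'=-X^{-1}\Delta X^{-1}$ give
\[
  h''(t)=\frac{\|\Delta\|_F^2}{m(t)^2}-\Tr\left(X^{-1}\Delta X^{-1}\Delta\right)
  =\sum_{i,j}\Delta_{ij}^2\left(\frac1{m(t)^2}-\frac1{\mu_i\mu_j}\right)\le 0 .
  \qedhere
\]
\end{proof}

\section{Final Bound}

It remains to use the fact that a concave function lies below its
tangents.

\begin{theorem}[Roig-Solvas and Sznaier]\label{thm:main}
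Suppose that $X_*$ solves \eqref{eq:maxdet} and that $X_f$ is feasible and
satisfies \eqref{eq:gap}. Then
\[
  \|X_*-X_f\|_F^2 \le \|X_f\|_2^2
  \left(\frac{\sqrt[3]{1-e^{-\epsilon}}}{1-\sqrt[3]{1-e^{-\epsilon}}}\right)^2 .
\]
\end{theorem}

\begin{proof}
Both matrices are positive definite, since
$|X_f|\ge e^{-\epsilon}|X_*|>0$. Apply Lemma~\ref{lem:concave} with
$A=X_f$ and $\Delta=X_*-X_f$, and set
\[
  r=\frac{\|\Delta\|_F}{\|X_f\|_2+\|\Delta\|_F}
   =\frac{m'(1)}{m(1)}=1-\frac{m(0)}{m(1)}\in[0,1).
\]
The segment is feasible by convexity, so $\log|X(t)|$ is largest at $t=1$
and has a non-negative derivative there. Hence $h'(1)\ge -r$, and
concavity gives $h(0)\le h(1)-h'(1)\le h(1)+r$. Exponentiating,
\begin{equation}\label{eq:key}
  e^{-\epsilon}\le\frac{|X_f|}{|X_*|}\le (1-r)\,e^{r}.
\end{equation}
The exponential series gives $e^r\le 1+r+(e-2)r^2\le 1+r+r^2$, so
\[
  e^{-\epsilon}\le(1-r)(1+r+r^2)=1-r^3 .
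\]
Thus $r\le\sqrt[3]{1-e^{-\epsilon}}$. The claim follows because
$\|\Delta\|_F/\|X_f\|_2=r/(1-r)$ is increasing in $r$.
\end{proof}

Two steps above have counterparts in \cite{RS}. The sign of the derivative
at $X_*$ is the usual first-order optimality condition, which is Lemma 2.1
there. The inequality $(1-r)e^r\le 1-r^3$ is equivalent to half of Lemma
3.1 there; we obtained it by factoring $1-r^3$.

\section{Refined Bounds and the Lambert function}

The principal branch $W_0$ of the Lambert function is the inverse of the
increasing map $w\mapsto we^w$ on $[-1,\infty)$ \cite{Corless}. On the way
to \eqref{eq:main}, the proof in \cite{RS} establishes a sharper estimate
in terms of $W_0$. That estimate is a rewriting of \eqref{eq:key}, so the
shorter argument loses nothing.

\begin{corollary}\label{cor:lambert}
In the setting of Theorem~\ref{thm:main}, let
$r_\epsilon=1+W_0(-e^{-1-\epsilon})\in[0,1)$. Then
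$r_\epsilon\le\sqrt{2\epsilon}$ and
\begin{equation}\label{eq:lambert}
  \frac{\|X_*-X_f\|_F}{\|X_f\|_2}\le\frac{r_\epsilon}{1-r_\epsilon}.
\end{equation}
\end{corollary}

\begin{proof}
Multiplying \eqref{eq:key} by $-1/e$ gives
$(r-1)e^{r-1}\le -e^{-1-\epsilon}$, that is, $r\le r_\epsilon$. This is
\eqref{eq:lambert}. Moreover $(1-r_\epsilon)e^{r_\epsilon}=e^{-\epsilon}$,
so $\epsilon=-\log(1-r_\epsilon)-r_\epsilon\ge r_\epsilon^2/2$.
\end{proof}

The congruence $X\mapsto X_f^{-1/2}XX_f^{-1/2}$ preserves the hypotheses
and sends $X_f$ to $I$. The right side of \eqref{eq:lambert} therefore
also bounds $\|X_f^{-1/2}X_*X_f^{-1/2}-I\|_F$, the intermediate quantity
estimated in \cite{RS}.

The conclusion of \cite{RS} proposes looking for bounds in terms of
$\|X_*\|_2$. Traversing the segment in the opposite direction gives one.
It can also be assembled from the growth inequality for self-concordant
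functions \cite[Theorem 4.1.7]{Nesterov} and Chatzigeorgiou's estimate of
the branch $W_{-1}$ \cite[Theorem 1]{Chatz}; the proof below uses neither.

\begin{corollary}
In the setting of Theorem~\ref{thm:main},
\[
  \|X_*-X_f\|_F\le\|X_*\|_2\left(\sqrt{2\epsilon}+\epsilon\right).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:concave} with $A=X_*$ and $\Delta=X_f-X_*$, and set
$s=\|\Delta\|_F/\|X_*\|_2$ and $u=\log(1+s)$. Optimality now gives
$h'(0)\le -s$, so $h(1)\le h(0)-s$. Therefore
\[
  \epsilon\ge\log|X_*|-\log|X_f|\ge s-u=e^u-1-u\ge u^2/2,
\]
and $s\le u+\epsilon\le\sqrt{2\epsilon}+\epsilon$.
\end{proof}

\section{Example Application}

To measure how conservative these bounds are, we apply them to a problem
whose center is known exactly. Fix $\epsilon>0$ and $0<\rho<r_\epsilon$,
so that $(1-\rho)e^\rho>e^{-\epsilon}$. In dimension $N=n+1$ let
\[
  C=\diag\left(1-\rho,\;1+\frac{\rho}{n},\dots,1+\frac{\rho}{n}\right),
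  \qquad \mathcal D=\{X=X^T:\Tr(CX)\le N\}.
\]
The arithmetic-geometric mean inequality for the eigenvalues of
$C^{1/2}XC^{1/2}$ shows that $|C|\,|X|\le1$ for every feasible $X$, so
$X_*=C^{-1}$ is optimal. The matrix $X_f=I$ is feasible because
$\Tr(C)=N$, and
\[
  \frac{|X_f|}{|X_*|}=(1-\rho)\left(1+\frac\rho n\right)^n
  \longrightarrow(1-\rho)e^\rho>e^{-\epsilon}\qquad(n\to\infty).
\]
Hence \eqref{eq:gap} holds for all large $n$, while the first diagonal
entry alone gives
\[
  \frac{\|X_*-X_f\|_F}{\|X_f\|_2}\ge\frac{\rho}{1-\rho}.
\]
Letting $\rho\to r_\epsilon$, we see that no smaller function of
$\epsilon$ alone can replace the right side of \eqref{eq:lambert}.

The difference between the two bounds matters when they are used to stop a
solver. At $\epsilon=10^{-6}$, Theorem~\ref{thm:main} certifies a
normalized error of about $1.01\times10^{-2}$, whereas
Corollary~\ref{cor:lambert} certifies $1.42\times10^{-3}$.

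\section{Future Work and Conclusions}

We have derived the Euclidean distance bound of Roig-Solvas and Sznaier,
in both its cube-root and its Lambert form, from one second derivative and
one tangent line. The Lambert form is optimal when the dimension is
unrestricted. Since our example lets $N$ grow, it does not identify the
best bound for a fixed $N$. It would be useful to know whether a
comparison function depending on $N$ gives that bound by an equally short
argument.

\end{document}
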